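# Continuous Fuzzy Max-Min Classifiers Use at most Two Attributes on a Dense Set of Border Points: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fuzzy max-min classifier gives a datum the class of its most strongly firing rule and leaves it unclassified in case of a tie. Von Schmidt and Klawonn stated that near any point where two classes touch, they also touch at a point where at most two attributes matter. We show by an example with three rules that this statement is false as printed. It becomes true when open regions of ties are counted together with one of the two classes. We give a short proof of this corrected theorem, assuming only that the fuzzy sets are continuous. The printed conclusion follows whenever the ties fill no open set. Under the original assumption of one-sided Taylor expansions, it also follows when the firing degree is locally constant on the open regions of ties.

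## 1 Introduction

Mathematically, a fuzzy max-min classifier for two classes is a comparison of two functions on a subset of $\mathbb{R}^m$. Each is built from finitely many functions of one variable by taking minima and maxima. This restricts the shape of the boundary between the classes.

Klawonn and Klement [2] showed that simple fuzzy rules give exact solutions to classification problems in the plane, whereas in higher dimensions max-min rules do not suffice even for linearly separable problems. Kuncheva [3] extended the planar result. Nürnberger et al. [4] studied the boundaries produced by different t-norms in two and three dimensions.

The work closest to ours is that of von Schmidt and Klawonn [5]. Their main theorem [5, Theorem 2] is the following statement, whose terms are recalled in sections 2 and 3.

**(S)** *If the fuzzy sets are continuous and have one-sided Taylor expansions, then every neighbourhood of a proper separating point contains a proper separating point with at most two relevant or semi-relevant variables.*

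Their argument distinguishes cases by the number of dominating variables in a rule, and compares growth rates by means of three lemmas on derivatives. We know of no other proof and of no earlier correction.

Statement (S) cannot be proved as it stands, because it is false (example 1). The word "proper" in its conclusion can fail when an open region of ties lies between the classes. Our main theorem makes allowance for such regions and covers every system with continuous fuzzy sets. Where there are no such regions, it gives the conclusion of (S) itself. A second theorem shows that (S) can fail only if the two classes tie on an open set on which their common firing degree is nowhere locally constant.

The proof of the main theorem uses no derivatives and no case analysis of the rules. We walk from one class to the other, changing one coordinate at a time. The end points are chosen so that no two resting coordinates can influence the decision at the same firing degree. Where the walk crosses the border, only the moving coordinate and one resting coordinate can matter.

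The observation that a typical tie involves two variables is from [5], as is the idea of moving single coordinates. Crossing a boundary along a path that avoids a set of codimension two is a classical topological device (see for instance [1]). We use no result of these papers.

Section 2 fixes the notation. Section 3 gives the definitions, the counterexample and the two theorems, which are proved in section 4. The appendix contains one lemma needed only for the second theorem.

## 2 Fuzzy Max-Min Classification Systems

Let $X=X_1\times\dots\times X_m$ be a product of non-degenerate real intervals. Topological notions for subsets of $X$ are relative to $X$, and $\mathcal N_\varepsilon(p)$ is the open $\varepsilon$-neighbourhood of $p$. A *box* is a product of non-empty open real intervals that is contained in $X$. Every non-empty open subset of $X$ contains a box.

We are given finitely many rules

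$$R:\ \text{If } x_1 \text{ is } \mu_R^{(1)} \text{ and } \dots \text{ and } x_m \text{ is } \mu_R^{(m)} \text{ then class is } \mathcal C_R ,$$

with $\mathcal C_R\in\{\mathcal C^+,\mathcal C^-\}$ and at least one rule for each class. Throughout, the fuzzy sets $\mu_R^{(i)}:X_i\to[0,1]$ are continuous. We write $M_i$ for the finite set of fuzzy sets used for the variable $x_i$. The firing degrees of the classes are the continuous functions

$$F(x)=\max_{\mathcal C_R=\mathcal C^+}\ \min_i\ \mu_R^{(i)}(x_i),\qquad G(x)=\max_{\mathcal C_R=\mathcal C^-}\ \min_i\ \mu_R^{(i)}(x_i).$$

The classes are identified with the open sets $\mathcal C^+=\{F>G\}$ and $\mathcal C^-=\{F<G\}$.

A non-decreasing function $c:\mathbb R\to\mathbb R$ commutes with finite minima and maxima. Hence

$$c(F(x))=\max_{\mathcal C_R=\mathcal C^+}\ \min_i\ c\big(\mu_R^{(i)}(x_i)\big), \tag{1}$$

and likewise for $G$.

A fuzzy set $\mu$ has *one-sided Taylor expansions* if, for every $s$, each of $\mu(s+h)$ and $\mu(s-h)$, where defined, is given by a power series in $h$ for small $h>0$. We assume this only where we say so.

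## 3 Basic Definitions

The first two definitions are those of [5], except that we apply the second at every separating point. The vector $\delta^{(i)}$ has $i$-th component $\delta$ and all other components $0$.

**Definition 1** *The separating set is $\mathcal D=\{F=G\}$. A proper separating point is a point of $\overline{\mathcal C^+}\cap\overline{\mathcal C^-}$.*

**Definition 2** *Let $p\in\mathcal D$ and consider the pair $\{p+\delta^{(i)},\,p-\delta^{(i)}\}$. At $p$, the variable $x_i$ is*

1. *relevant if the pair meets both classes for all small $\delta>0$;*
2. *semi-relevant for a class if the pair meets this class, but not the other, for all small $\delta>0$;*
3. *irrelevant if the pair meets neither class for all small $\delta>0$.*

The following example refutes (S).

**Example 1** Let $X=[-1,1]^3$. Take the piecewise linear fuzzy sets $\textit{narrow}(s)=1-|s|$, $\textit{wide}(s)=1-|s|/2$ and $\textit{anything}(s)=1$, and the following rules.

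| | $x_1$ | $x_2$ | $x_3$ | class |
|---|---|---|---|---|
| $R_1$ | anything | anything | narrow | $\mathcal C^+$ |
| $R_2$ | wide | wide | wide | $\mathcal C^+$ |
| $R_3$ | wide | wide | anything | $\mathcal C^-$ |

With $r=\max\{|x_1|,|x_2|\}$ and $z=|x_3|$ we have

$$F=1-\tfrac12\min\{2z,\ \max\{r,z\}\},\qquad G=1-\tfrac12 r ,$$

and therefore

$$\mathcal C^+=\{r>2z\},\qquad \mathcal C^-=\{r<z\},\qquad \mathcal D=\{z\le r\le 2z\}.$$

A proper separating point satisfies $2z\le r\le z$, so it must be the origin. For $0<\delta\le1$, the points $(\pm\delta,0,0)$ and $(0,\pm\delta,0)$ lie in $\mathcal C^+$, and the points $(0,0,\pm\delta)$ lie in $\mathcal C^-$. Thus the origin is the only proper separating point, and all three variables are semi-relevant there.

In this example the construction of [5, section 4.2, case 2] moves to $(\delta,0,0)\in\mathcal C^+$ and then to $(\delta,0,\delta/2)\in\mathcal D$. It does not check that the last point is proper. That point lies between $\mathcal C^+$ and the interior of $\mathcal D$, which suggests the following correction.

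**Definition 3** *Let $\mathcal D^\circ$ be the interior of $\mathcal D$, and let $\mathcal W=\mathcal C^-\cup\mathcal D^\circ$. A border point of $\mathcal C^+$ is a point of $\overline{\mathcal C^+}\cap\overline{\mathcal W}$.*

By continuity, border points lie in $\mathcal D$. Every proper separating point is a border point. Conversely, a border point is proper if it has a neighbourhood disjoint from $\mathcal D^\circ$.

**Definition 4** *A point $q\in\mathcal D$ is a two-attribute point if there is a set of at most two variables such that, in a neighbourhood of $q$, both $F$ and $G$ depend on these variables only.*

At such a point all other variables are irrelevant, so at most two variables are relevant or semi-relevant.

**Theorem 1 (main theorem)** *Let the fuzzy sets be continuous. Let $p$ be a proper separating point, or more generally a border point of $\mathcal C^+$, and let $\varepsilon>0$. Then $\mathcal N_\varepsilon(p)$ contains a border point $p'$ of $\mathcal C^+$ that is a two-attribute point. If $\mathcal N_\varepsilon(p)\cap\mathcal D^\circ=\emptyset$, then $p'$ is a proper separating point.*

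By symmetry, the same holds with the classes exchanged. Under the assumptions of [5], the condition for obtaining a proper point can be weakened further.

**Definition 5** *The ties in an open set $U$ are flat if every box in $U\cap\mathcal D$ contains a box on which $F$ is constant.*

**Theorem 2** *Let the fuzzy sets be continuous with one-sided Taylor expansions. Let $p$ be a proper separating point, let $\varepsilon>0$, and suppose that the ties in $\mathcal N_\varepsilon(p)$ are flat. Then $\mathcal N_\varepsilon(p)$ contains a proper separating point with at most two relevant or semi-relevant variables.*

**Remark 1** Example 1 shows that flatness cannot be omitted. It permits regions where no rule fires and regions where plateaus overlap.

Flatness holds automatically unless a rule for $\mathcal C^+$ and a rule for $\mathcal C^-$ use, for the same variable, fuzzy sets that agree on an open interval without being constant there. Indeed, a box in $\mathcal D$ is covered by finitely many closed sets $\{x: F(x)=\mu(x_i)=\nu(x_j)\}$, with $\mu$ from a rule for $\mathcal C^+$ and $\nu$ from a rule for $\mathcal C^-$. One of these sets contains a sub-box. On it $F$ is constant: for $i\ne j$ because $x_i$ and $x_j$ vary independently, and for $i=j$ by assumption.

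## 4 Finding a Two-Attribute Point

### 4.1 Arbitrary continuous fuzzy sets

For $s\in X_i$ define the finite set of *levels*

$$L_i(s)=\{\mu(s)\mid \mu\in M_i,\ \mu \text{ is not constant in any neighbourhood of } s\}.$$

**Lemma 3** *Let $q\in\mathcal D$ and $t=F(q)=G(q)$. Near $q$, the functions $F$ and $G$ depend only on the variables $x_i$ with $t\in L_i(q_i)$.*

**Proof:** Choose $\eta>0$ smaller than all non-zero numbers $|\mu(q_i)-t|$, where $1\le i\le m$ and $\mu\in M_i$. Let $c(y)=\min\{\max\{y,t-\eta\},t+\eta\}$. Near $q$ we have $F=c\circ F$ and $G=c\circ G$. If $t\notin L_i(q_i)$, then each $\mu\in M_i$ is constant near $q_i$ or satisfies $|\mu(q_i)-t|>\eta$. In both cases $c\circ\mu$ is constant near $q_i$. Now apply (1). □

**Lemma 4** *Let $T\subset\mathbb R$ be finite. Every non-empty open interval $I\subseteq X_i$ contains a point $s$ with $L_i(s)\cap T=\emptyset$.*

**Proof:** Go through the finitely many pairs $(\mu,t)\in M_i\times T$. If $\mu$ is not identically $t$ on $I$, use continuity to shrink $I$ to a non-empty open interval on which $\mu$ never equals $t$. In the end, each $\mu\in M_i$ that takes a value of $T$ on $I$ is constant on $I$. So any $s\in I$ will do. □

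**Lemma 5** *A box $B$ that meets both $\mathcal C^+$ and $\mathcal W$ contains a border point of $\mathcal C^+$ that is a two-attribute point.*

**Proof:** Take a box in $B\cap\mathcal C^+$ and a box in $B\cap\mathcal W$. Choose a point $a$ in the first and a point $b$ in the second, one coordinate after another, using lemma 4 to avoid all levels of the coordinates already chosen. Then the $2m$ sets

$$L_1(a_1),\dots,L_m(a_m),\ L_1(b_1),\dots,L_m(b_m) \tag{2}$$

are pairwise disjoint.

Join $a$ to $b$ by the path in $B$ that moves the first coordinate from $a_1$ to $b_1$, then the second from $a_2$ to $b_2$, and so on. The closed sets $\overline{\mathcal C^+}$ and $\overline{\mathcal W}$ cover $X$, since a point outside the closures of both classes lies in $\mathcal D^\circ$. The path is connected and meets both sets. Hence it contains a point $q$ of their intersection, that is, a border point.

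Let $t=F(q)=G(q)$. For all indices $i$ but at most one, $q_i$ equals $a_i$ or $b_i$. Moreover, $t$ belongs to at most one of the sets (2). So $t\in L_i(q_i)$ for at most two indices, and lemma 3 shows that $q$ is a two-attribute point. □

**Proof of theorem 1:** For $\rho>0$ put

$$K_\rho=I_1\times\dots\times I_m,\qquad I_i=(p_i-\rho,\ p_i+\rho)\cap(\inf X_i,\ \sup X_i). \tag{3}$$

For small $\rho$ this box lies in $\mathcal N_\varepsilon(p)$. It is dense in a neighbourhood of $p$, so it meets the open sets $\mathcal C^+$ and $\mathcal W$. Lemma 5 gives $p'$. If $\mathcal N_\varepsilon(p)$ is disjoint from $\mathcal D^\circ$, then $p'$ is proper, as noted after definition 3. □

### 4.2 Flat ties

Removing $p_i$ from the interval $I_i$ in (3) leaves one or two open intervals, which we call the *sides* of $p_i$. A *cell* is a product $J_1\times\dots\times J_m$ of sides. The union of the cells is dense in $K_\rho$.

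**Proof of theorem 2:** If no variable is relevant or semi-relevant at $p$, then $p$ itself is the required point. Assume therefore that some $x_i$ is relevant or semi-relevant.

By lemma 6 in the appendix, we can choose $\rho$ so that $K_\rho\subseteq\mathcal N_\varepsilon(p)$ and every cell that meets a class is disjoint from $\mathcal D^\circ$. Some point $u=p+\delta^{(i)}$ with $\delta\neq0$ and $u_i\in I_i$ lies in a class. By symmetry we may assume $u\in\mathcal C^+$.

Since $p$ is proper, $\mathcal C^-$ meets a cell $Q=J_1\times\dots\times J_m$. Let $Q'$ be the cell obtained by replacing $J_i$ with the side containing $u_i$. Then $u\in\overline{Q'}$, so $Q'$ meets $\mathcal C^+$.

If $Q'=Q$, put $B=Q$. Otherwise let $B$ be the box obtained from $Q$ by replacing $J_i$ with $I_i$. In either case $B$ meets both classes. Its dense subset $Q\cup Q'$ is disjoint from the open set $\mathcal D^\circ$, and hence so is $B$. The two-attribute point that lemma 5 finds in $B$ is therefore proper. □

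## 5 Conclusions

For continuous fuzzy sets, the two-attribute border points of either class are dense among its border points. Near such a point, both firing degrees are functions of the same two or fewer variables. This establishes the principle put forward in [5] without any smoothness assumption.

The further claim in (S), that the point found touches both classes, is false in general. It holds for continuous fuzzy sets when the ties have no interior nearby. For continuous fuzzy sets with one-sided Taylor expansions, it holds whenever the nearby ties are flat.

## 6 Appendix

The following lemma is the only place where Taylor expansions are used.

**Lemma 6** *Under the assumptions of theorem 2, and for all sufficiently small $\rho$, every cell that meets $\mathcal D^\circ$ is contained in $\mathcal D$.*

**Proof:** Let $t=F(p)=G(p)$. For small $\rho$ we have $K_\rho\subseteq\mathcal N_\varepsilon(p)$, and the following hold for all $i$ and all $\mu\in M_i$.

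1. If $\mu(p_i)\ne t$, then $\mu(x_i)\ne t$ and $\mu(x_i)\ne F(x)$ for all $x\in K_\rho$.
2. If $\mu(p_i)=t$, then on each side of $p_i$ the function $\mu$ is either identically $t$, or strictly monotone and never equal to $t$.

The first property follows from continuity. The second holds because $\mu$ is continuous at $p_i$ and the derivative of a non-constant power series in $h$ has no zero for small $h>0$.

Let $Q$ be a cell that meets $\mathcal D^\circ$. By flatness, $Q$ contains a box on which $F=G=t'$ for some constant $t'$. Every point $x$ of this box satisfies $\mu(x_i)=t'$ for some $i$ and some $\mu\in M_i$, and property 1 gives $\mu(p_i)=t$. If $t'\ne t$, then by property 2 each of these equations has at most one solution $x_i$ on each side. Finitely many hyperplanes would then cover a box, which is impossible. So $F=G=t$ at some point of $Q$.

By properties 1 and 2, each $\mu(x_i)-t$ has constant sign on $Q$. Equation (1) with $c(y)=\operatorname{sgn}(y-t)$ shows that $F-t$ and $G-t$ also have constant sign on $Q$. Hence $F=G=t$ throughout $Q$. □
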